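# POLYNOMIAL-TIME LOCALIZATION OF CUBIC CHANGES UNDER THE TENSOR PCA CONJECTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank cubic change can be easy to detect and still hard to locate. We consider $n$ observations in dimension $d$ with bounded marginal densities and one change in the central half of the sample. The cubic jump has norm at least $\kappa$ and approximate unfolding rank $r$. Assuming the rank-one tensor PCA detection conjecture, we determine the best polynomial-time localization error up to a factor $d^{o(1)}$. It is $\min\{n,d^3/(n\kappa^4)\}$ when $n\kappa^2\le rd^{3/2-\epsilon}$, and $\kappa^{-2}+r^3/(n\kappa^4)$ when $n\kappa^2\ge rd^{3/2+\epsilon}$. Below the transition, no efficient use of the rank improves the exponent of the uncompressed cubic contrast, even where detection is easy and exhaustive search attains $\kappa^{-2}$. The upper bounds need no conjecture and hold under geometric absolute regularity. The lower bounds hold for independent observations whose means and covariances do not change. They require $n$ and $1/\kappa$ polynomial in $d$, $\kappa\le(\log d)^{-7}$, and either $n\ge d^2$ or $\kappa^2\le rd^{-1/2-\epsilon}$.

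## 1 INTRODUCTION

A change that leaves all first and second moments fixed may be spread over order $d^3$ cubic coefficients. Estimating every coefficient adds noise to the direction along which the change is located. If the coefficients form a tensor of low rank, most of that noise can in principle be removed.

Anonymous (2026) develops this idea through spectral compression. That paper learns a direction by unfolding SVD and localizes the change from the scalar jump that the direction retains. For $r$ equal singular values, its sufficient condition needs $n\kappa^2$ of order at least $rd^2$. Under dependence, it refines the location on a thinned grid. Two questions remain. How much signal does an efficient procedure need before compression helps? How accurately can it locate a weaker change?

We answer both questions up to factors $d^{o(1)}$, under the tensor PCA conjecture and the parameter restrictions in the abstract.

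| Signal | Best polynomial-time localization error |
|---|---|
| $n\kappa^2\le d^{3/2-\epsilon}$ | $n$ |
| $d^{3/2}\le n\kappa^2\le rd^{3/2-\epsilon}$ | $d^3/(n\kappa^4)$ |
| $n\kappa^2\ge rd^{3/2+\epsilon}$ | $\kappa^{-2}+r^3/(n\kappa^4)$ |

The middle rate is attained without using the rank. As the signal crosses $rd^{3/2}$, the error falls by a factor $\min\{d^{3/2}/r,(d/r)^3\}$.

The middle row is the main result. There the change is detectable in polynomial time, so comparing it with a null sequence gives no lower bound. We instead write the change as a sum of $r$ components, each too weak to detect efficiently. An accurate estimator must respond to the agreement of these components between a short window and the rest of the sample. We isolate the response to one component and amplify it into a test for tensor PCA. A simulation theorem, valid for every small cubic tensor, produces the observations that this test needs.

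### 1.1 Related work

Our model and the idea of retained jump come from Anonymous (2026). Projection before localization also underlies Wang and Samworth (2018), and Luo et al. (2026) refine changes in moment tensors along estimated directions. Deciding which segment generated a window is a likelihood-free testing problem. Gerber and Polyanskiy (2022) found a product tradeoff between training and test sizes for that problem. Our term $r^3/(n\kappa^4)$ has this form. Our middle row shows that efficient procedures face the tradeoff of the ambient space despite the low rank.

Tensor PCA was introduced by Richard and Montanari (2014). Evidence for its $d^{3/4}$ computational threshold includes Hopkins et al. (2015) and Kunisky et al. (2019). Zhang and Xia (2018) obtain this threshold for Gaussian tensor SVD, with a reduction from hypergraph planted clique. Our Gram estimator adapts that spectral approach to cubic features. For higher moments of vector samples, Diakonikolas et al. (2017) give statistical-query bounds and Tang et al. (2026) give low-degree bounds.

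Hardness of estimation where detection is easy has been studied through low-degree polynomials (Schramm and Wein, 2022; Fu and Sohn, 2026) and through reductions for planted subgraphs (Bresler and Jiang, 2023). Other reductions between Gaussian, tensor and sampling models appear in Brennan and Bresler (2020), Lou et al. (2025), and Bresler and Harbuzova (2026). We know of no earlier reduction that determines a localization rate above the efficient detection threshold.

Three devices in our lower bound are borrowed. The hybrid argument comes from cryptography (Goldwasser and Micali, 1984). Completing a covariance by adding Gaussian noise is standard in statistical reductions. Lemma 5.1 is a Gaussian version of the hardness amplification developed for planted clique by Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025).

## 2 Cubic changes and the localization radius

Let $\mu$ be the uniform probability measure on $[-1,1]^d$, and put $p=d+1$. Write $\phi_k$ for the orthonormal Legendre polynomials and $\psi_\alpha(x)=\prod_j\phi_{\alpha_j}(x_j)$. For $|\alpha|\le3$, take the index triple with $\alpha_j$ copies of $j$ and $3-|\alpha|$ zeros. Let $E_\alpha\in(\mathbb R^p)^{\otimes3}$ be the unit tensor with equal positive entries on the permutations of this triple and zeros elsewhere. Define

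$$H_3(x)=\sum_{|\alpha|\le3}\psi_\alpha(x)E_\alpha,\qquad A(f)=\int H_3f\,d\mu .$$

The observations $X_1,\dots,X_n$ have marginal $\mu$-density $f_0$ through time $\eta$ and $f_1$ afterwards. The jump is $D=A(f_1)-A(f_0)$. Let $D_{(1)}$ be its $p\times p^2$ unfolding, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_D=D_{(1)}D_{(1)}^\top$, and put $\tau_r(D)^2=\sum_{j>r}\mu_j$. Unmarked tensor norms are Frobenius norms.

The space $\mathcal S=\operatorname{span}\{E_\alpha:|\alpha|=3\}$ is identified with $\operatorname{Sym}^3(\mathbb R^d)$. A jump lies in $\mathcal S$ exactly when means and covariances are preserved.

Fix $L\ge3/2$ and $B,c>0$, and let $\beta_X(k)$ be the absolute-regularity coefficient of the whole sequence at lag $k$. The class $\mathcal P=\mathcal P(n,d,r,\kappa)$ consists of the laws with

$$\frac n4\le\eta\le\frac{3n}4,\quad f_0,f_1\le L,\quad \beta_X(k)\le Be^{-ck},\quad \|D\|\ge\kappa,\quad \tau_r(D)\le\frac{\|D\|}3 .$$

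The subclass $\mathcal P_0$ also requires independent observations, $1/2\le f_0,f_1\le3/2$, $D\in\mathcal S$, and $\operatorname{rank}D_{(1)}\le r$. The *radius* of an estimator on a class is the least integer $t\ge1$ such that $\mathbb P(|\widehat\eta-\eta|<t)\ge3/4$ for every law in the class. Upper bounds will hold on $\mathcal P$ and lower bounds on $\mathcal P_0$.

Polynomial time refers to randomized algorithms in real arithmetic, with uniform and Gaussian sampling and standard matrix factorizations. A bounded number of numerical parameters depending on $d$ may be built in. Let $W$ be standard Gaussian in $\mathcal S$, and let $u$ be independent and uniform on the unit sphere of $\mathbb R^d$.

**Conjecture 2.1 (Tensor PCA).** *For every $\epsilon>0$ and every polynomial-time test between $W$ and $d^{3/4-\epsilon}u^{\otimes3}+W$, the sum of the two error probabilities has positive limit inferior as $d\to\infty$.*

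This form excludes only tests whose errors vanish. Write $\ell=\log d$. Asymptotic statements concern parameter sequences satisfying, for a fixed $a_0$,

$$1\le r\le d,\qquad 8\le n\le d^{a_0},\qquad d^{-a_0}\le\kappa\le\ell^{-7}. \tag{1}$$

A quantity is *negligible* if it is $d^{-\omega(1)}$, uniformly over the tensors under discussion.

**Theorem 2.2 (Polynomial-time localization rate).** *Assume Conjecture 2.1 and (1). Fix $\epsilon>0$, and suppose that $n\ge d^2$ or $\kappa^2\le rd^{-1/2-\epsilon}$. Put*

$$\mathfrak r_*=\begin{cases}\min\{n,\ d^3/(n\kappa^4)\},& n\kappa^2\le rd^{3/2-\epsilon},\\[2pt] \kappa^{-2}+r^3/(n\kappa^4),& n\kappa^2\ge rd^{3/2+\epsilon}.\end{cases}$$

*In either case and for large $d$, some polynomial-time estimator has radius at most $C\mathfrak r_*\log^2n$ on $\mathcal P$, where $C$ depends only on $L,B,c$. Every polynomial-time estimator has radius at least $d^{-o(1)}\mathfrak r_*$ on $\mathcal P_0$.*

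The theorem combines Theorems 3.1 and 5.3. Appendix C.4 checks the combination.

## 3 Gram compression and refinement under dependence

The estimator thins the observations used for learning and keeps all observations used for refinement. It takes $r,B,c$ as inputs. Let $k$ be the least positive integer with $Be^{-ck}\le n^{-2}$, and put $h=\lfloor n/(32k)\rfloor$. Retain $4h$ observations at spacing $k$ in each outer eighth of the sample. Divide them into four folds, each with $h$ left and $h$ right observations. Let $\widehat D_j$ be the right-minus-left mean of $H_3$ in fold $j$.

1. Let $\widehat P$ project onto the top $r$ eigenvectors of the symmetric part of $\widehat D_{1,(1)}\widehat D_{2,(1)}^\top$. The *compressed* estimator uses $\Pi=\widehat P^{\otimes3}$. The *uncompressed* estimator uses $\Pi=I$.
2. Put $V=\Pi\widehat D_3/\|\Pi\widehat D_3\|$ and $Z_i=\langle H_3(X_i),V\rangle$. Let $b$ be the midpoint of the left and right means of $Z_i$ in fold four.
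3. Let $\widehat\eta$ minimize $\sum_{\lfloor n/4\rfloor<i\le t}(Z_i-b)$ over $\lfloor n/4\rfloor\le t\le\lceil3n/4\rceil$.

**Theorem 3.1 (Attainable localization errors).** *There is a constant $C$, depending only on $L,B,c$, such that the following hold on $\mathcal P$ for $n\ge8$ and $1\le r\le p$.*

1. *If $n\kappa^2\ge Cd^{3/2}\log n$, the uncompressed estimator has radius at most $C\{\kappa^{-2}+d^3\log n/(n\kappa^4)\}$.*
2. *If $n\kappa^2\ge Crd^{3/2}\log^2n$, the compressed estimator has radius at most $C\{\kappa^{-2}+r^3\log n/(n\kappa^4)\}$.*
3. *If $n\kappa^2\ge C(rd+r^3)\log n$, an exhaustive search has radius at most $C\kappa^{-2}$.*

The gain in the second statement comes from multiplying independent errors. Up to logarithms, each unfolding error has operator norm $O(d/\sqrt h)$, while their product has norm $O(d^{3/2}/h)$. Appendix A gives the proof.

The hypothesis can be written as a clipped-energy condition. Put $t=Cd^{3/2}\log^2n/n$ and suppose $\sum_j\min\{\mu_j,t\}\le\|D\|^2/9$. Then the second statement applies with $\kappa=\|D\|$ and $r=\#\{j:\mu_j>t\}$. The clipping level in Anonymous (2026) is at least of order $d^2/n$. For that paper's dense dependent example, where $n\asymp d^3$, we obtain radius $C\kappa^{-2}$ once $\kappa\ge Cd^{-3/4}\log d$. Its own analysis takes $\kappa=d^{-1/2}(\log d)^{3/4}$.

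## 4 From a Gaussian tensor to bounded densities

The lower bound must turn one noisy tensor into many observations. It must do so for sums of many components, so the construction cannot rely on rank one. Put $\mathcal S_0=\{T\in\mathcal S:\|T\|\le\ell^{-5}\}$.

**Theorem 4.1 (Simulation of small cubic changes).** *For large $d$, there are densities $f^T$, $T\in\mathcal S_0$, with*

$$\tfrac12\le f^T\le\tfrac32,\qquad A(f^T)-A(f^{-T})=2T, \tag{2}$$

*and a polynomial-time algorithm with the following property. Let $N\ge d^2$ be bounded by a power of $d$, and put $\sigma^{-2}=N\ell^5$. The algorithm receives tensors $R_1,\dots,R_N\in\mathcal S$, signs $s_1,\dots,s_N$, and $Y=\Theta+\sigma W$, where $\Theta\in\mathcal S$ is unknown. If every $R_t+s_t\Theta$ lies in $\mathcal S_0$, its output is within negligible total variation distance of $N$ independent observations with densities $f^{R_t+s_t\Theta}$.*

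Each observation divides its coordinates at random into design coordinates and responses. Given the design, the Legendre coefficients of the responses are linear in $T$. Evaluating them at $Y$ gives correlated Gaussian errors, whose covariance we complete to a multiple of the identity. The responses then become conditionally independent. The design has order $d^2$ features, which explains the requirement $N\ge d^2$. Appendix B gives the proof.

## 5 From undetectable components to localization error

### 5.1 Small expectations under the conjecture

One component contributes only about $1/r$ to an estimator's success. We therefore need a consequence of Conjecture 2.1 that controls polynomially small expectations.

**Lemma 5.1 (Multiplicative hardness).** *Assume Conjecture 2.1, and let $0<\lambda\le d^{3/4-\epsilon}$ for a fixed $\epsilon>0$. Every polynomial-time randomized statistic $F$ with values in $[0,1]$ satisfies*

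$$\mathbb EF(\lambda u^{\otimes3}+W)\le2\,\mathbb EF(W)+d^{-\omega(1)}.$$

The proof averages $F$ over many noisy copies of a slightly stronger instance. Hypercontractivity makes this average concentrate in relative error. See Appendix C.1.

### 5.2 Agreement between a window and its surroundings

The next result gives both the statistical and the computational lower bound.

**Proposition 5.2 (Undetectable increments limit localization).** *Assume (1). Let $J\ge1$ and $N\ge4n+d^2$ be integers bounded by a power of $d$, and put $\sigma^{-2}=N\ell^5$. Let $\Theta,\Theta_1,\dots,\Theta_J$ be iid in $\mathcal S$, with $\Theta$ and $-\Theta$ equal in law. Suppose that:*

- *(i) Uniformly over fixed $s\in\{-1,0,1\}^J$, the probability that $\sum_js_j\Theta_j\notin\mathcal S_0$ is negligible.*
- *(ii) With probability tending to one, $2\sum_j\Theta_j$ has norm at least $\kappa$ and unfolding rank at most $r$.*
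- *(iii) Every randomized statistic $F$ with values in $[0,1]$ satisfies $\mathbb EF(\Theta/\sigma+W)\le2\{\mathbb EF(W)^2\}^{1/2}+d^{-\omega(1)}$.*

*Then every estimator has, for large $d$, radius on $\mathcal P_0$ at least*

$$\min\left\{\frac n8,\ \frac{N^2}{5000\,nJ^2}\right\}. \tag{3}$$

*If (iii) holds only for polynomial-time $F$, and $\Theta$ can be sampled in polynomial time, then (3) holds for polynomial-time estimators.*

An estimator of radius $v/2$ can tell which segment generated a window of length $v$. Reverse the $J$ increments in that window one at a time. On average, a reversal changes the acceptance probability by order $1/J$. By sign symmetry, this effect is an interaction between the sign inside the window and the sign outside it.

With $N$ simulated observations, we can cross order $N/n$ outer samples with order $N/v$ windows. If the increment is absent, all the resulting interactions are uncorrelated. Their average has size $\sqrt{nv}/N$, so condition (iii) forces $1/J\lesssim\sqrt{nv}/N$. Appendix C.2 gives the proof.

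**Theorem 5.3 (Lower bounds for localization).** *Assume (1). The following hold on $\mathcal P_0$ for large $d$.*

1. *Every estimator has radius at least $c_0\min\{n,\ \kappa^{-2}+r^3/(n\kappa^4\ell^{12})\}$, where $c_0>0$ is universal.*
2. *Assume Conjecture 2.1 and $(n+d^2)\kappa^2\le rd^{3/2-\epsilon}$ for a fixed $\epsilon>0$. Every polynomial-time estimator has radius at least $\min\{n/8,\ d^{3-\epsilon}/(n\kappa^4)\}$.*

The first statement uses Gaussian increments on $r$ coordinates. The second uses $r$ independent rank-one increments.

### 5.3 Retained signal below the transition

**Corollary 5.4 (Efficiently retained jump).** *Assume the conditions of Theorem 5.3(2). Suppose a polynomial-time rule computes a unit tensor $V$ from the first and last $\lfloor n/8\rfloor$ observations. If $\langle D,V\rangle\ge g>0$ with probability at least $0.9$ throughout $\mathcal P_0$, then, for large $d$,*

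$$g^2\le C\max\{1/n,\ n\kappa^4/d^{3-\epsilon}\}.$$

In the middle regime, the uncompressed direction already retains squared jump $n\kappa^4/d^3$ up to a logarithm; see (7). The corollary covers every efficient library of directions, whether built by SVD, Tucker fitting, or another method.

For a concrete case, take $n=d^3$, $r=\lceil\sqrt d\rceil$ and $\kappa^2=d^{-5/4}$. For independent folds, $\langle\widehat D_1,\widehat D_2\rangle$ has mean $\|D\|^2$ and variance $O(\|D\|^2/h+d^3/h^2)$. It therefore detects the change with vanishing errors. Exhaustive search locates the change within $O(d^{5/4})$ observations. Under Conjecture 2.1, the best polynomial-time radius is $d^{5/2+o(1)}$.

## 6 Discussion

Under the tensor PCA conjecture and in the range of Theorem 2.2, detection and compression respond to different features of the spectrum. Detection is possible once the total energy exceeds $d^{3/2}/n$ by a logarithmic factor. Efficient compression improves the worst-case localization exponent only once the energy per component reaches that scale. Geometric temporal dependence changes none of the exponents.

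We do not prove a matching computational lower bound when both $n<d^2$ and $\kappa^2>rd^{-1/2-\epsilon}$. Theorem 4.1 charges for $d^2$ observations even when fewer are wanted, and the resulting tensor PCA instance is then too strong. We also do not resolve the factors $d^{o(1)}$ or the behavior at the transition itself.

## A Direction learning and scalar refinement

This appendix proves Theorem 3.1. Constants depend only on $L,B,c$. We use the moment inequality

$$\|Q\|_{L^\gamma(\mu)}\le C\gamma^{3/2}\|Q\|_{L^2(\mu)},\qquad \gamma\ge2,\quad \deg Q\le3, \tag{4}$$

from Mossel et al. (2010); see also Anonymous (2026, Appendix B.2). For an observation with density at most $L$ and any fixed tensor $V$, it gives

$$\|\langle H_3(X)-\mathbb EH_3(X),V\rangle\|_{L^\gamma}\le C\gamma^{3/2}\|V\|. \tag{5}$$

The hypotheses and conclusions are monotone in $\kappa$, so we take $\kappa=\|D\|$. Bessel's inequality gives $\kappa\le2\sqrt L$. Each hypothesis therefore makes $n$ as large as needed, and $h\asymp n/\log n$.

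The $8h$ retained observations and the central block are separated by at least $k$. Apply the definition of $\beta_X(k)$ successively at the $8h$ gaps. Their joint law is within $8h\beta_X(k)\le1/n$ of the product of their marginal laws. We work under this product law, in which the central block keeps its internal dependence.

### A.1 Refinement without thinning

**Lemma A.1 (Scalar localization).** *Let $V$ be a fixed unit tensor with $g=\langle D,V\rangle>0$. Let $b$ be fixed and within $g/4$ of the midpoint of the two means of $Z_i$. Then $\mathbb P(|\widehat\eta-\eta|\ge t)\le C/(tg^2)$ for every integer $t\ge1$.*

*Proof.* We use the martingale decomposition of McLeish (1975). Put $\bar Z_i=Z_i-\mathbb EZ_i$, and let $\mathcal F_i$ be generated by the central observations through time $i$. Write $G=\mathbb E(\bar Z_i\mid\mathcal F_{i-j})$ for $j\ge1$. Berbee's (1979) coupling gives a copy $\bar Z_i^*$, independent of $\mathcal F_{i-j}$, that differs from $\bar Z_i$ with probability at most $\beta_X(j)$. By Hölder's inequality and (5),

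$$\mathbb EG^2=\mathbb E\,G(\bar Z_i-\bar Z_i^*)\le2\|\bar Z_i\|_{L^4}^2\,\beta_X(j)^{1/2}\le Ce^{-cj/2}.$$

Now write $\bar Z_i=\sum_{j\ge0}\{\mathbb E(\bar Z_i\mid\mathcal F_{i-j})-\mathbb E(\bar Z_i\mid\mathcal F_{i-j-1})\}$. For fixed $j$, the summands are martingale differences in $i$ with $L^2$ norm at most $Ce^{-cj/4}$. Apply Doob's inequality and sum over $j$. The largest absolute partial sum over an interval of length $v$ has second moment at most $Cv$. Taking differences gives the same bound for sums started at the right endpoint.

The mean of $Z_i-b$ is at most $-g/4$ before the change and at least $g/4$ after it. If $|\widehat\eta-\eta|=j$, the centered sum over the $j$ indices between them has absolute value at least $jg/4$. By Chebyshev's inequality, this occurs for some $j\in[2^at,2^{a+1}t)$ with probability at most $C/(2^atg^2)$. Sum over $a\ge0$. □

### A.2 The cross-fold Gram matrix

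In this subsection, tensors are identified with their unfoldings. Write $\widehat D_j=D+\Xi_j$. Each $\Xi_j$ averages $h$ independent centered tensors whose linear functionals obey the bound in (5).

For independent centered $a\times b$ matrices $M_i$, Tropp (2016, Theorem I) gives

$$\Big(\mathbb E\big\|\textstyle\sum_iM_i\big\|_{\rm op}^2\Big)^{1/2}\le C\sqrt{v\log(a+b)}+C\log(a+b)\Big(\mathbb E\max_i\|M_i\|_{\rm op}^2\Big)^{1/2}.$$

Here $v$ is the larger operator norm of $\sum_i\mathbb EM_iM_i^\top$ and $\sum_i\mathbb EM_i^\top M_i$.

Suppose that $a\le b\le n^2$ and $\|x^\top M_iy\|_{L^\gamma}\le w\gamma^{3/2}$ for all unit $x,y$ and $\gamma\ge2$. Then $v\le8hbw^2$. Minkowski's inequality at $\gamma=\log n$ bounds the $L^2$ norm of $\max_{i\le h}\|M_i\|_{\rm F}$ by $Cw\sqrt{ab}\log^{3/2}n$. Thus, if $h\ge a\log^4n$,

$$\mathbb E\Big\|\frac1h\sum_{i\le h}M_i\Big\|_{\rm op}\le Cw\sqrt{b\log n/h}. \tag{6}$$

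The second hypothesis of Theorem 3.1 gives $n\ge d^{3/2}$, and hence $h\ge p\log^4n$ for large $n$. Apply (6) to $\Xi_2$ with $(a,b)=(p,p^2)$. Then condition on $\Xi_2$ and apply (6) to $\Xi_1\Xi_2^\top$, with $a=b=p$ and $w=C\|\Xi_2\|_{\rm op}$. This yields

$$\mathbb E\|\Xi_1\Xi_2^\top\|_{\rm op}\le Cp^{3/2}\log n/h.$$

Summing entrywise variances also gives $\mathbb E\|\Xi_jD^\top\|_{\rm F}^2\le Cp\kappa^2/h$.

Let $P$ be a top-$r$ eigenprojector of $K_D$. Optimality of $\widehat P$ implies

$$\begin{aligned}\operatorname{tr}\{(P-\widehat P)K_D\}&\le\operatorname{tr}\{(\widehat P-P)(\widehat D_1\widehat D_2^\top-K_D)\}\\&\le\sqrt{2r}\big(\|\Xi_1D^\top\|_{\rm F}+\|\Xi_2D^\top\|_{\rm F}\big)+2r\|\Xi_1\Xi_2^\top\|_{\rm op}.\end{aligned}$$

By the hypothesis and Markov's inequality, this is at most $\kappa^2/18$ with probability at least $0.99$. On that event,

$$\|(I-\widehat P)D\|_{\rm F}^2\le\tau_r(D)^2+\kappa^2/18\le\kappa^2/6.$$

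The three mode projections commute and $D$ is symmetric. Therefore $\|D-\Pi D\|^2\le3\|(I-\widehat P)D\|_{\rm F}^2$, which gives $\|\Pi D\|^2\ge\kappa^2/2$.

### A.3 Proof of Theorem 3.1

Condition on a projector $\Pi$ of rank $\nu$ with $\|\Pi D\|^2\ge\kappa^2/2$. We have $\nu=p^3$ in the first statement and $\nu=r^3$ in the second. By (5) and Markov's inequality, with probability at least $0.98$,

$$\langle D,\Pi\widehat D_3\rangle\ge\frac{\kappa^2}2-\frac{C\kappa}{\sqrt h}\ge\frac{\kappa^2}4,\qquad \|\Pi\widehat D_3\|^2\le2\kappa^2+\frac{C\nu}h.$$

Hence $g=\langle D,V\rangle$ is positive and satisfies

$$g^{-2}\le C\{\kappa^{-2}+\nu/(h\kappa^4)\}. \tag{7}$$

Both hypotheses make $h\kappa^2/\sqrt\nu$, and so $hg^2$, as large as needed. With probability at least $0.99$, the fourth fold then estimates the midpoint within $C/\sqrt h\le g/4$. Lemma A.1 proves the first two statements.

For the third, consider the unit tensors $U^{\otimes3}G$, where $U$ is a $p\times r$ matrix with orthonormal columns and $G$ is a unit core. Volumetric nets for $U$ in operator norm and $G$ in Frobenius norm give a $1/8$-net $\mathcal N$ with $\log|\mathcal N|\le C(rp+r^3)$. Since $\|P^{\otimes3}D\|^2\ge\kappa^2-3\tau_r(D)^2\ge2\kappa^2/3$, some member has jump at least $0.69\kappa$.

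On fold one, estimate each jump by the median of order $rp+r^3$ group means. Chebyshev's inequality within groups, Hoeffding's inequality across groups, and a union bound give uniform error

$$C\sqrt{(rp+r^3)/h}\le\kappa/20$$

with probability at least $0.99$. The maximizing direction has jump at least $\kappa/2$. Fold four and Lemma A.1 complete the proof. □

## B Construction and simulation of the densities

This appendix proves Theorem 4.1. Write $T_\alpha=\langle T,E_\alpha\rangle$.

### B.1 Bounded densities with a prescribed jump

Give the coordinates independent uniform colors $\chi_i\in\{1,2,3\}$. The *design* $\omega$ consists of $\chi$ and the values of the coordinates with colors 1 and 2. For each $l$ of color 3, define

$$\begin{aligned}m_{l,1}&=\tfrac92\sum_{\chi_i=1,\ \chi_j=2}T_{e_i+e_j+e_l}\,\phi_1(x_i)\phi_1(x_j),\\ m_{l,2}&=9\sum_{\chi_i=1}T_{e_i+2e_l}\,\phi_1(x_i),\qquad m_{l,3}=3T_{3e_l}.\end{aligned}$$

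The vector $m=m(T;\omega)$ is linear in $T$. A coefficient of each of the three types is used with probability $2/9$, $1/9$ and $1/3$, respectively, and never more than once. Thus

$$\mathbb E_\chi\sum_{\chi_l=3}\sum_{k=1}^3m_{l,k}\phi_k(x_l)=\langle T,H_3(x)\rangle,\qquad \mathbb E_\mu(\|m\|_2^2\mid\chi)\le81\|T\|^2. \tag{8}$$

Let $T\in\mathcal S_0$. Given $\chi$, Minkowski's inequality and (4) at $\gamma=\ell^2$ bound the $L^\gamma(\mu)$ norm of $\|m\|_2$ by $C\ell^{-2}$. Put $\bar m=m\mathbf 1\{\|m\|_2\le1/\ell\}$. Both $\mathbb P(\bar m\ne m)$ and $\mathbb E\|m-\bar m\|_2^2$ are at most $(C/\ell)^{\ell^2}$, which is negligible. Define

$$y_l=\sum_{k=1}^3\bar m_{l,k}\phi_k(x_l),\qquad g^T(x)=\mathbb E_\chi\prod_{\chi_l=3}(1+y_l).$$

Since $\sum_{k=1}^3\phi_k^2\le15$, we have $\sum_l\sup_{x_l}y_l^2\le15/\ell^2$. Given the design, the $y_l$ are independent and centered under $\mu$. Hence $g^T$ is a probability density for large $d$.

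*The jump.* Replacing $T$ by $-T$ negates every $y_l$. Therefore

$$g^T-g^{-T}=2\,\mathbb E_\chi\sum_{|S|\text{ odd}}\ \prod_{l\in S}y_l .$$

The term indexed by $S$ is orthogonal to $\psi_\alpha$ unless $\alpha_l\ge1$ for every $l\in S$. For $|\alpha|\le3$, this leaves only singletons and the case $|S|=3$, $\alpha=\mathbf 1_S$.

In the latter case, the inner product is $\mathbb E_\mu\prod_{l\in S}\bar m_{l,1}$. Negating all coordinates of color 1 preserves $\|m\|_2$ and negates each $m_{l,1}$. So this expectation is zero. By (8), the Legendre coefficients of $g^T-g^{-T}$ through degree three differ negligibly from those of $2\langle T,H_3\rangle$.

*The density bounds.* Given the design, Hoeffding's inequality gives

$$\mu\Big(\Big|\sum_ly_l\Big|>0.1\Big)\le2e^{-\ell^2/3000}.$$

Outside this event, $\prod_l(1+y_l)\in[3/4,5/4]$ for large $d$. The second moment of this product is at most $e^{1/\ell^2}$. By Cauchy–Schwarz, its expected distance from $[3/4,5/4]$ is negligible. This distance is a convex function, so the same holds for $g^T$.

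Let $\bar g^T$ be $g^T$ clipped to $[3/4,5/4]$, and let $P^\circ$ project onto Legendre degrees one through three. Set

$$f^T=\bar g^T+\Big(1-\int\bar g^T\,d\mu\Big)+\Big\{\langle T,H_3\rangle-\tfrac12P^\circ(\bar g^T-\bar g^{-T})\Big\}.$$

We have $|\psi_\alpha|\le3\sqrt3$, and $\|\bar g^{\pm T}-g^{\pm T}\|_{L^1}$ is negligible. The correction $f^T-\bar g^T$ therefore has $O(d^3)$ negligible Legendre coefficients, and hence negligible supremum norm. So $f^T$ is a density between $1/2$ and $3/2$, at negligible total variation distance from $g^T$. The expression in braces is odd in $T$, which gives $P^\circ(f^T-f^{-T})=2\langle T,H_3\rangle$. This proves (2).

### B.2 Completing the noise covariance

Draw independent designs $\omega_1,\dots,\omega_N$, with uniform coordinate values. Define the linear map

$$\mathcal AT=\big(s_t\,m(T;\omega_t)\big)_{t\le N}.$$

To bound its norm, let $w(\omega)$ have the coordinates

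$$1,\qquad \phi_1(x_i)\mathbf 1\{\chi_i=1\},\qquad \phi_1(x_i)\phi_1(x_j)\mathbf 1\{\chi_i=1,\chi_j=2\}.$$

These are orthogonal random variables with second moments at most one. Thus $\mathbb Eww^\top\preceq I$, and also $\|w\|_2^2\le7d^2$. For $\chi_l=3$, we can write $m_{l,k}=\langle w,T^{l,k}\rangle$ with vectors $T^{l,k}$ that do not depend on the design. Counting repeated coefficients gives $\sum_{l,k}\|T^{l,k}\|_2^2\le122\|T\|^2$. Consequently,

$$\|\mathcal A\|_{\rm op}^2\le122\,\Big\|\sum_tw(\omega_t)w(\omega_t)^\top\Big\|_{\rm op}.$$

We use the following form of the matrix Chernoff bound (Tropp, 2012). Take independent positive semidefinite $a\times a$ matrices of norm at most $M$, whose expected sum has norm at most $N$. For $z\ge6N$, their sum has norm above $z$ with probability at most $a2^{-z/M}$.

Choose $z=6N+7d^2\ell^2$. Since $N\ge d^2$, we obtain $\sigma^2\|\mathcal A\|_{\rm op}^2\le C\ell^{-3}\le\ell^{-2}$ outside an event of negligible probability. If $\sigma^2\|\mathcal A\|_{\rm op}^2>\ell^{-2}$, the algorithm outputs arbitrary points. Otherwise it draws a standard Gaussian vector $\xi$ and computes

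$$\widetilde m=\big(m(R_t;\omega_t)\big)_{t\le N}+\mathcal AY+\big(\ell^{-2}I-\sigma^2\mathcal A\mathcal A^*\big)^{1/2}\xi .$$

Given the designs, the entries of $\widetilde m$ are independent Gaussians with variance $\ell^{-2}$. Their means are exactly $m_{l,k}(R_t+s_t\Theta;\omega_t)$.

Let $[\cdot]$ denote clipping to $[-1/7,1/7]$. Draw response $l$ of observation $t$ from the density $1+\sum_k[\widetilde m_{t,l,k}]\phi_k$. This density lies between zero and two because $\sqrt3+\sqrt5+\sqrt7<7$. Rejection sampling with $d$ attempts therefore has negligible failure probability.

After integrating over $\widetilde m$, the responses are independent given the designs. Their densities are $1+\sum_k\mathbb E[\widetilde m_{t,l,k}]\,\phi_k$. Outside a negligible set of designs, $m=\bar m$ for every $t$. Each clipped expectation then differs from $\bar m_{t,l,k}$ by at most

$$\ell^{-1}\,\mathbb E\,|\xi_1|\mathbf 1\{|\xi_1|>\ell/7-1\},$$

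which is negligible. There are only polynomially many responses. The output is thus negligibly far from $\bigotimes_tg^{R_t+s_t\Theta}$, and hence from $\bigotimes_tf^{R_t+s_t\Theta}$. □

## C Amplification and localization lower bounds

### C.1 Proof of Lemma 5.1

Write $p_1=\mathbb EF(\lambda u^{\otimes3}+W)$ and $p_0=\mathbb EF(W)$. Suppose that $p_1\ge2p_0+d^{-a}$ for a fixed $a$ and infinitely many $d$. We restrict attention to these dimensions.

Before running $F$, apply one Haar orthogonal matrix to all three modes of its input. This preserves $p_0$ and makes the planted expectation equal to $p_1$ for every fixed $u$.

Put $\lambda_*=d^{3/4-\epsilon/2}$ and $\rho=\lambda/\lambda_*\le d^{-\epsilon/2}$. Let $U_\rho f(w)=\mathbb Ef(\rho w+\sqrt{1-\rho^2}\,W')$, where $W'$ is an independent copy of $W$. Gaussian hypercontractivity (Nelson, 1973) states that $\|U_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$. If $0\le f\le1$ has mean $\pi\ge d^{-a}/2$, then

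$$\mathbb E(U_\rho f)^2\le\pi^{2/(1+\rho^2)}\le\pi^{2-2\rho^2}=(1+o(1))\pi^2.$$

Since $\mathbb EU_\rho f=\pi$, we conclude that

$$U_\rho f(W)/\pi\longrightarrow1\quad\text{in probability, uniformly over such } f. \tag{9}$$

Given an instance $Y$ of tensor PCA with strength $\lambda_*$, define

$$\bar F(Y)=\mathbb E\big\{F(\rho Y+\sqrt{1-\rho^2}\,W')\mid Y\big\}.$$

Under the alternative, fix $u$ and apply (9) to $f(w)=\mathbb EF(\lambda u^{\otimes3}+w)$, where the expectation is over internal randomness. This gives $\bar F(Y)/p_1\to1$ in probability.

Under the null, $f(w)=\mathbb EF(w)$ has mean at most $p_1/2$. Choose $t\in[0,1]$ so that $f+t(1-f)$ has mean exactly $p_1/2$. Applying (9) to this larger function gives $\bar F(Y)\le(1/2+o_{\mathbb P}(1))p_1$.

An average of $\lceil d^{2a+1}\rceil$ evaluations of $F$ estimates $\bar F(Y)$ with error $o_{\mathbb P}(p_1)$. Comparing this average with $3p_1/4$ is a polynomial-time test whose two errors vanish along the chosen dimensions. This contradicts Conjecture 2.1. □

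### C.2 Proof of Proposition 5.2

Let the estimator have radius $t$. We may restrict attention to dimensions where $t\le n/8$. Put $v=2t$ and $\eta_0=\lfloor n/2\rfloor$.

*A test for the window.* An *outer sample* with parameter $T$ has density $f^{-T}$ at times through $\eta_0$ and density $f^T$ at times after $\eta_0+v$. A *window* with parameter $T'$ has density $f^{T'}$ at the remaining $v$ times. All these observations are independent. For parameters outside $\mathcal S_0$, use the uniform density.

Join an outer sample $\mathbf x$ to a window $\mathbf w$, run the estimator, and set

$$\varphi(\mathbf x,\mathbf w)=\mathbf 1\{\widehat\eta<\eta_0+t\},\qquad \Phi(T,T')=\mathbb E\varphi(\mathbf x,\mathbf w).$$

Take $T=\sum_j\Theta_j$. The choices $T'=T$ and $T'=-T$ give changes at $\eta_0$ and $\eta_0+v$, respectively. By (2), (i) and (ii), both laws lie in $\mathcal P_0$ with probability tending to one. On that event, $\Phi(T,T)\ge3/4$ and $\Phi(T,-T)\le1/4$. Hence, for large $d$,

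$$\mathbb E\{\Phi(T,T)-\Phi(T,-T)\}\ge1/3. \tag{10}$$

*One increment.* Choose $j$ uniformly from $\{1,\dots,J\}$, and put

$$R=\sum_{i\ne j}\Theta_i,\qquad R'=\sum_{i<j}\Theta_i-\sum_{i>j}\Theta_i,\qquad\Theta=\Theta_j.$$

Telescoping (10) in its second argument gives

$$\mathbb E\{\Phi(R+\Theta,R'+\Theta)-\Phi(R+\Theta,R'-\Theta)\}\ge\frac1{3J}.$$

The tensor $\Theta$ is independent of $(R,R')$ and symmetric in law. The left side is therefore unchanged when $\Theta$ is replaced by $-\Theta$. Averaging the two expressions yields

$$\frac12\,\mathbb E\sum_{s,s'\in\{\pm1\}}ss'\,\Phi(R+s\Theta,R'+s'\Theta)\ge\frac1{3J}. \tag{11}$$

*Estimating the interaction.* Put $M_1=\lfloor N/(4n)\rfloor$ and $M_2=\lfloor N/(4v)\rfloor$. For $a\le M_1$ and each sign $s$, take an outer sample $\mathbf x_a^s$ with parameter $R+s\Theta$. For $b\le M_2$ and each sign $s'$, take a window $\mathbf w_b^{s'}$ with parameter $R'+s'\Theta$. These samples are independent given the tensors, and they contain at most $N$ observations in total. Using fresh internal randomness in each call to $\varphi$, define

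$$\Delta_{ab}=\frac12\sum_{s,s'}ss'\,\varphi(\mathbf x_a^s,\mathbf w_b^{s'}),\qquad \Delta=\frac1{M_1M_2}\sum_{a,b}\Delta_{ab}.$$

Then $|\Delta_{ab}|\le1$, and (11) gives $\mathbb E|\Delta|\ge1/(3J)$.

Now replace $\Theta$ by zero, keeping the law of $(R,R')$. Denote expectation in this experiment by $\mathbb E_0$. The samples $\mathbf x_a^+$ and $\mathbf x_a^-$ are then exchangeable. Swapping them, together with their internal randomness, negates every $\Delta_{ab}$ in row $a$ and fixes the other rows. Swapping two paired windows does the same for a column.

Any two distinct entries differ in a row or a column, so their product has mean zero. Since $M_1\ge N/(8n)$ and $M_2\ge N/(8v)$,

$$\mathbb E_0\Delta^2\le\frac1{M_1M_2}\le\frac{64nv}{N^2}. \tag{12}$$

*The reduction.* Define a statistic $F$ as follows. On input $Y'$, sample $j$ and the other $J-1$ increments, and form $R,R'$. Every required observation has a parameter equal to a known tensor plus or minus $\Theta$. Apply Theorem 4.1 to $Y=\sigma Y'$ to generate all these observations jointly, repeating a parameter if fewer than $N$ are needed. Return $|\Delta|$.

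By (i), the simulation has negligible error both for $Y'=\Theta/\sigma+W$ and for $Y'=W$. Condition (iii) and (12) therefore give

$$\frac1{3J}\le\frac{16\sqrt{nv}}N+d^{-\omega(1)}.$$

Since $J$ is polynomially bounded, $\sqrt{nv}\ge N/(50J)$ for large $d$. Substituting $v=2t$ proves (3). The statistic $F$ runs in polynomial time whenever the estimator and the sampler for $\Theta$ do. □

### C.3 Proof of Theorem 5.3

*The statistical bound.* First take $f_0=1$ and $f_1=1+\kappa\phi_3(x_1)$, as in Anonymous (2026, Proposition F.2). The jump is $\kappa E_{3e_1}$, which has unfolding rank one. Two change locations at distance $2t$ give laws with Kullback–Leibler divergence at most $2t\kappa^2$. A radius $t\le n/8$ forces their total variation distance to be at least $1/2$. Pinsker's inequality gives $t\ge1/(4\kappa^2)$.

For the other term, let $Q=\binom{r+2}3$ be the dimension of the cubic tensors on the first $r$ coordinates. Put

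$$J=4n+d^2,\qquad N=\Big\lfloor\frac{J\sqrt Q}{2\kappa^2\ell^6}\Big\rfloor\ge J.$$

Give $\Theta$ independent centered Gaussian coefficients of variance $\kappa^2\ell/(JQ)$ on this subspace.

Every signed sum in (i) has squared norm stochastically at most $\kappa^2\ell\,\chi_Q^2/Q$. Its norm is thus at most $\kappa\ell^2\le\ell^{-5}$, except with negligible probability. The full sum has unfolding rank at most $r$. Its norm is at least $\kappa$ with probability tending to one, because $\mathbb P(\chi_Q^2/Q\le1/\ell)\le\sqrt{e/\ell}$. This verifies (i) and (ii).

On the subspace, $\Theta/\sigma+W$ has covariance $(1+\theta)I$, where

$$\theta=\frac{N\kappa^2\ell^6}{JQ}\le\frac1{2\sqrt Q}.$$

Its likelihood ratio with respect to $W$ has second moment $(1-\theta^2)^{-Q/2}\le(4/3)^{1/2}$. Cauchy–Schwarz gives (iii) for every statistic. Proposition 5.2 and $Q\ge r^3/6$ now give a lower bound of order $\min\{n,r^3/(n\kappa^4\ell^{12})\}$. Combining the two terms proves the first statement.

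*The computational bound.* Take

$$J=r,\qquad\Theta_j=\frac\kappa{\sqrt r}\,u_j^{\otimes3},\qquad N=\Big\lfloor\frac{rd^{3/2-\epsilon/3}}{\kappa^2}\Big\rfloor,$$

with independent uniform unit vectors $u_j$. The hypothesis gives $N\ge4n+d^2$ for large $d$, and (1) bounds $N$ by a power of $d$.

Outside an event of negligible probability, $|\langle u_i,u_j\rangle|\le\ell/\sqrt d$ for all $i\ne j$. Then every $s\in\{-1,0,1\}^r$ satisfies

$$\bigg|\,\Big\|\sum_js_j\Theta_j\Big\|^2-\frac{\kappa^2}r\sum_js_j^2\bigg|\le\kappa^2r\ell^3d^{-3/2}=o(\kappa^2).$$

The full sum has unfolding rank at most $r$. Thus (i) and (ii) hold.

Moreover, $\Theta/\sigma=\lambda u^{\otimes3}$ with

$$\lambda^2=\kappa^2N\ell^5/r\le d^{3/2-\epsilon/4}.$$

Lemma 5.1 gives (iii) for polynomial-time statistics. Finally, $N^2/(5000nr^2)\ge d^{3-\epsilon}/(n\kappa^4)$ for large $d$. Proposition 5.2 completes the proof. □

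### C.4 The rate and the retained jump

*Proof of Theorem 2.2.* Consider first $n\kappa^2\le rd^{3/2-\epsilon}$. Either additional hypothesis gives $(n+d^2)\kappa^2\le2rd^{3/2-\epsilon}$. Theorem 5.3(2) then applies with every fixed $\epsilon'\in(0,\epsilon)$, which proves the lower bound.

If $n\kappa^2\ge Cd^{3/2}\log n$, Theorem 3.1(1) gives the upper bound, because $\kappa^{-2}\le d^3/(n\kappa^4)\le n$. Otherwise $\mathfrak r_*\ge n/(C\log n)^2$, and a constant estimator suffices.

When $n\kappa^2\ge rd^{3/2+\epsilon}$, we have $\mathfrak r_*\le n$ for large $d$. Theorems 3.1(2) and 5.3(1) give the two bounds. □

*Proof of Corollary 5.4.* There is nothing to prove unless $ng^2$ exceeds a large constant. Estimate the midpoint from the next $\lfloor n/8\rfloor$ observations at each end. These observations are independent of $V$ and of the central block. By (5), the error is at most $g/4$ with probability at least $0.99$.

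Lemma A.1 then gives a polynomial-time estimator of radius at most $C/g^2<n/8$. Theorem 5.3(2) forces $C/g^2\ge d^{3-\epsilon}/(n\kappa^4)$, as claimed. □
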